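# Non-Convergence of Independent Learning in Repeated Potential Games with Bounded Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent learning converges in potential games, and policy gradient converges in Markov potential games (MPGs). Does learning still converge when a potential game is repeated and the agents condition on the last $m$ periods? This is a standard model of algorithmic collusion, and the question was recently left open for smoothed best response. We show that the answer is no, for every $m\ge1$ and every positive discount factor. Our main result is a dichotomy. Take any two-agent game with a feasible payoff strictly above both pure minmax values. If the rewards agree up to positive affine maps, the repeated game is a weighted MPG. Otherwise, for long recall and patient agents, policy gradient, smoothed best response and smooth fictitious play can all keep a constant Nash gap forever. In every prisoner's dilemma, the value of the learned policies can alternate indefinitely between almost the cooperative payoff and almost the competitive one. The proof uses potential ascent to confine learning near a circle that contains no equilibrium.

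## 1 Introduction

Pricing and bidding are increasingly delegated to reinforcement learning algorithms. Such algorithms react to recent play, and simulations show that they can learn to sustain high prices by punishing deviations [7]. The usual model is a *repeated game with bounded recall*: a Markov game whose state is the list of the last $m$ action profiles. Predictions in this model are usually stated in terms of equilibria, so it matters whether learning reaches one.

There is reason to expect that it does when the stage game has an exact potential, as the symmetric prisoner's dilemma does. Without recall, smooth fictitious play converges in such games [12]. With states, Leonardos, Overman, Panageas and Piliouras [14] showed that independent policy gradient converges in *Markov potential games*, because the agents' separate updates climb one common function.

Cartea, Chang, Penalva and Waldon [8] studied smoothed best response in repeated potential games. Their convergence argument uses the claim that the repeated game is an MPG. Zhao [18, Theorem 5] showed that, for positive recall and discount factor, this claim holds only if the rewards differ by constants. Whether the dynamics nevertheless converge to their set of rest points was left open [18, Section 3.5, Q33]. We address this problem and the broader question behind it:

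> *For which stage games is independent learning with bounded recall guaranteed to converge?*

**Model and Informal Statement of Results.** Call an action profile $z$ a *threat* if some feasible payoff gives every agent strictly more than their best reply to $z$. A two-agent game has a threat exactly when some feasible payoff is strictly above both pure minmax values. This is the usual hypothesis of the folk theorem in pure strategies. With any number of agents, a pure equilibrium that is strictly Pareto dominated is a threat. Rewards are *equivalent* if they agree up to positive affine maps.

**Theorem 1.1 (Non-Convergence, Informal).** *Suppose that the stage game has a threat and that its rewards are not equivalent. Let $m$ be large, the discount factor close to one, and the step size and smoothing small. From an open set of initial policies, policy gradient and smoothed best response oscillate forever, with Nash gap bounded below by a constant. Smooth fictitious play does so with positive probability from every initial belief.*

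The constant does not depend on the recall, discount factor, step size or smoothing. The formal statement is Theorem 4.2.

**Theorem 1.2 (Scope of Convergence, Informal).**

- **a.** *Among games with a threat, policy gradient converges globally for all recalls and discount factors if and only if the rewards are equivalent. These are exactly the games whose repetitions are all weighted MPGs (Theorem 4.3).*
- **b.** *In every prisoner's dilemma, the oscillation can span almost the whole range between mutual defection and mutual cooperation (Corollary 5.1).*
- **c.** *For every $m\ge1$ there is a two-agent exact potential game in which, for every discount factor in $(0,1)$, smoothed best response can stay away from all rest points (Proposition 5.2).*

Parts b and c each answer the question of [18] in the negative.

**Technical Overview.** The key observation of [14] is that when each value is a common potential plus a dummy term that the agent cannot influence, independent learning ascends the potential. Superlevel sets of the potential are therefore traps. We construct a face of the policy space on which the repeated game has approximately this form, with a potential that is maximized on a *circle*. Learning cannot leave a neighborhood of the circle. A small asymmetry removes all equilibria from that neighborhood. The perturbed game still has a potential along every arc, and this forces learning to travel around the circle forever.

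The main difficulty is to build such a face inside a *given* stage game, which may have only two actions per agent. We use two decision states, both visited in every round of a long script. A choice at one of them slightly changes the duration of the round. The cost of this delay is the agent's average reward, which depends on the opponent's choice at the other state. This couples the two states in exactly the way we need. The script is enforced with strict incentives at every state, including those off the path of play.

**Other works on learning with recall.** Convergence of gradient play in MPGs was also proved in [17]. Examples in [14] show that a Markov game with a potential at every state need not be an MPG. They use specially chosen transitions, whereas the transitions of a repeated game are fixed. Ashkenazi-Golan et al. [4] prove local convergence to strict equilibria of repeated games, and Wang and Wu [16] study equilibrium selection. Our results are compatible with theorems saying that an equilibrium is learned with positive probability.

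Learning cycles in normal-form games go back to Shapley [15]. With memory, they have been studied in zero-sum games [10], which have no threat, and among a few fixed strategies of the iterated prisoner's dilemma [11].

We borrow several ideas. Perturbing a potential game with a circle of maximizers is due to Hofbauer and Swinkels [13], who did so for a specific matrix game. Restarting a common punishment after each deviation comes from [9]. Using action sequences as signals under bounded recall appears in [5]. Equivalence of rewards is the notion of [1].

## 2 Preliminaries

**Stage Game.** A game $G$ has agents $i=1,\dots,n$ with $n\ge2$, finite action sets $A_i$ with $|A_i|\ge2$, and rewards $R=(R_i)_i:A\to\mathbb R^n$, where $A=\prod_iA_i$. Outside Section 5 we take rewards in $[0,1]$, which only rescales the learning parameters.

The game is an *exact potential game* if each $R_i$ is a common function of $a$ plus a function of $a_{-i}$. Its rewards are *equivalent* if each $R_i$ is a positive affine transform of one common function.

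**Definition 1 (Threat).** For $z\in A$, put $\underline R_i=\max_{a_i}R_i(a_i,z_{-i})$ and
$$\mathcal F_z=\{v\in\operatorname{conv}R(A): v_i>\underline R_i\text{ for all }i\}.$$
We call $z$ a *threat* if $\mathcal F_z\neq\emptyset$.

For $n=2$, one can take $z$ to be a profile in which each agent minmaxes the other in pure actions.

**Policies and Value Functions.** The repeated game $G(m,\gamma)$ has states $S=A^m$ and discount factor $\gamma\in(0,1)$. Playing $a$ at $s$ leads to the state $s\cdot a$, obtained by appending $a$ and deleting the oldest profile. A policy profile $\pi$ specifies $\pi_i(s)\in\Delta(A_i)$ for all $i$ and $s$. Put
$$V^i_s(\pi)=(1-\gamma)\,\mathbb E_s\sum_{t\ge0}\gamma^tR_i(a_t),\qquad Q^i_s(a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(s)}\Big[R_i(a)+\frac{\gamma}{1-\gamma}V^i_{s\cdot a}(\pi)\Big].$$
Write $V_s=(V_s^i)_i$ and $d_s^\pi(s')=(1-\gamma)\sum_t\gamma^t\Pr_s(s_t=s')$. A subscript $\rho$ denotes an average over initial states $s\sim\rho$. Unmarked norms are sup norms.

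**Nash Gap.** Let
$$\operatorname{gap}_s(\pi)=\max_i\max_{\pi_i'}\big[V^i_s(\pi_i',\pi_{-i})-V^i_s(\pi)\big],\qquad \operatorname{Gap}(\pi)=\max_s\operatorname{gap}_s(\pi).$$
The policy gradient theorem and the performance difference lemma [2, 14] give
$$\nabla_{\pi_i(s)}V^i_\rho=d^\pi_\rho(s)\,Q^i_s,\qquad \operatorname{Gap}(\pi)\le\max_{i,s}\big[\max_{a}Q^i_s(a)-\langle\pi_i(s),Q^i_s\rangle\big].\tag{1}$$

**Definition 2 (Weighted MPG [14]).** A Markov game is a *weighted MPG* if there are weights $\alpha_i>0$ and functions $\Phi_s(\pi)$ such that every unilateral change of $\pi_i$ changes $\Phi_s$ and $\alpha_iV^i_s$ by the same amount, for all $s$.

**Independent Learning Dynamics.** Projected policy gradient with step size $\eta$ is the simultaneous update
$$\pi_i(s)\leftarrow P_{\Delta(A_i)}\big(\pi_i(s)+\eta\,d^\pi_\rho(s)\,Q^i_s\big),\tag{PGA}$$
where $P$ is Euclidean projection.

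The *smoothed response* at temperature $\tau>0$ is
$$B^i_s(\pi)=\arg\max_{y\in\Delta(A_i)}\big\{\langle y,\tilde Q^i_s\rangle-\tau C_i(y)\big\}.$$
Here $C_i$ is a fixed continuous, strictly convex function for which these maximizers have full support. Negative entropy gives the logit response. The vector $\tilde Q^i_s$ is either $Q^i_s$ or its variant in which the cost $\tau C_i(\pi_i(s_t))$ is deducted from every future reward. The *smoothed best response dynamics* are
$$\dot\pi_i(s)=\lambda_s(\pi)\big(B^i_s(\pi)-\pi_i(s)\big),\tag{SBR}$$
where $\lambda_s(\pi)$ is either $1$ or the stationary probability of $s$ under $B(\pi)$. Our negative results hold for every solution, under each of these conventions. A *rest point* satisfies $B(\pi)=\pi$.

*Smooth fictitious play* maintains beliefs $\pi$ and weights $N(s)\ge0$. At the current state $s$, each agent independently draws $a_i\sim B^i_s(\pi)$. Then
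$$N(s)\leftarrow N(s)+1,\qquad \pi_i(s)\leftarrow\pi_i(s)+\frac{\mathbf 1_{a_i}-\pi_i(s)}{N(s)},\tag{SFP}$$
and play moves to $s\cdot a$.

## 3 Structural Properties of Repeated Games with Recall

**Rectangles of Payoffs.** A *rectangle* for a threat $z$ is a triple $v,e^1,e^2\in\mathbb R^n$ such that:

- $e_1:=e^1_1>0$, $e_2:=e^2_2>0$ and $e^1_2=e^2_1=0$;
- $v+ye^1+xe^2\in\mathcal F_z$ for all $(x,y)$ in a neighborhood of $[-1,1]^2$.

**Lemma 3.1 (Existence of a Rectangle).** *If $z$ is a threat and the rewards are not equivalent, then a rectangle exists after renumbering the agents.*

*Proof.* The set $\mathcal F_z$ is nonempty and relatively open in $\operatorname{conv}R(A)$. Hence it contains a relative interior point $v$ of that polytope. The span $\mathcal D$ of all differences of reward vectors contains $v-R(z)$, whose coordinates are all positive. If $\dim\mathcal D=1$, the rewards are therefore equivalent. So $\dim\mathcal D\ge2$, and two coordinate functionals, say the first two, are independent on $\mathcal D$. Choose sufficiently short $e^1,e^2\in\mathcal D$ with the required first two coordinates. ∎

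**The Ring Game.** Let $\mathcal K=[-1,1]^4$. Extend $\sigma\in\mathcal K$ to all integer indices by $\sigma_{j+4}=-\sigma_j$. For $\theta\in(0,1]$, define
$$F_j(\sigma)=\sigma_{j-1}+\theta\sigma_{j+1},\qquad \Gamma_j=|F_j|-\sigma_jF_j\ge0,\qquad \Gamma=\sum_{j=1}^4\Gamma_j.$$
Agent 1 controls $x=(\sigma_1,\sigma_3)$ and agent 2 controls $y=(\sigma_2,\sigma_4)$. The number $F_j$ is the incentive to increase $\sigma_j$, and $\Gamma_j$ is the gain from setting $\sigma_j$ optimally. For $\theta=1$ we have $F=\nabla W$, where
$$W(\sigma)=\sum_{j=1}^4\sigma_j\sigma_{j+1}=\sigma_1(\sigma_2-\sigma_4)+\sigma_3(\sigma_2+\sigma_4).$$
Shifting all indices by one preserves $W$ and $\Gamma$.

**Lemma 3.2 (Geometry of the Ring).**

1. *$W\le2\|x\|\|y\|\le2$. If $W(\sigma)=2$, then three consecutive entries of the extended sequence equal $1$.*
2. *If $\theta<1$, then $\Gamma(\sigma)>0$ for all $\sigma\ne0$. In particular, $\Gamma_*:=\min\{\Gamma(\sigma):\sigma\in\mathcal K,\ \|\sigma\|\ge1/2\}$ is positive.*

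*Proof.* The inequality follows from $|\sigma_2-\sigma_4|+|\sigma_2+\sigma_4|=2\|y\|$. If $W=2$, then after a shift $\sigma_2=1$, so $\sigma_1(1-\sigma_4)+\sigma_3(1+\sigma_4)=2$. If $|\sigma_4|<1$, this gives $\sigma_1=\sigma_3=1$. If $\sigma_4=1$, it gives $\sigma_3=1$. If $\sigma_4=-1$, it gives $\sigma_0=\sigma_1=1$.

For the second part, suppose $\Gamma(\sigma)=0$. If some $F_j\neq0$, we may assume $F_j>0$, because $F_{j+4}=-F_j$. Then $\sigma_j=1$, so $F_{j+1}\ge1-\theta>0$. Repeating the argument gives $\sigma_{j+4}=1$, a contradiction. Hence all $F_j$ vanish, so $\|\sigma\|=\theta\|\sigma\|$ and $\sigma=0$. ∎

The maximizers of $W$ form a cycle of eight edges of the cube. This is the circle described in the introduction.

**Embedding the Ring.** Our main structural result places the ring game on a strictly enforced face of the policy space.

**Proposition 3.3 (Embedding).** *Fix a threat, a rectangle and $\theta,\delta\in(0,1)$. There are $\epsilon_0>0$ and $m_0$ such that the following holds for every $m\ge m_0$.*

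*For each agent and state, one can declare a nonempty set of actions* allowed *and the rest* forbidden. *There are two states $s^1,s^2$ at which agents 1 and 2 each have exactly two allowed actions, $+$ and $-$. Write*
$$x_k=\pi_1(+|s^k)-\pi_1(-|s^k),\qquad y_k=\pi_2(+|s^k)-\pi_2(-|s^k),\qquad \sigma(\pi)=(x_1,y_1,x_2,y_2).$$
*Let $\Pi_\beta$ be the set of profiles in which every $\pi_i(s)$ puts mass at most $\beta$ on forbidden actions. There are positive constants $\beta,\tau_0,\mu,M,p,T$ and $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$, $\tau\le\tau_0$, $\pi\in\Pi_\beta$ and $s\in S$:*

- **P1.** *$Q^i_s(a)\ge Q^i_s(a')+\mu$ whenever $a$ is allowed and $a'$ is forbidden.*
- **P2.** *If coordinate $j$ belongs to agent $i$ and state $s^k$, then $D_j:=\frac12\big(Q^i_{s^k}(+)-Q^i_{s^k}(-)\big)$ satisfies $|D_j/(Me_i)-F_j(\sigma)|\le\delta$.*
- **P3.** *$d^\pi_s(s^k)\in[p,3p]$ for $k=1,2$.*
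- **P4.** *$\big\|V_s(\pi)-v-\frac{y_1+y_2}2e^1-\frac{x_1+x_2}2e^2\big\|\le\delta$.*
- **P5.** *If $\|\sigma\|\ge1/2$, then $\operatorname{gap}_s(\pi)\ge\epsilon_0$.*
- **P6.** *If only allowed actions are played, $s^1$ is reached from any state within $T$ periods. From $s^k$, the next visit to $\{s^1,s^2\}$ is to the other state and occurs within $T$ periods.*

*P1 and P2 also hold with $\tilde Q$ in place of $Q$.*

The proof is in Appendix A. A stationary distribution $\rho$ of $\pi$ satisfies $d_\rho^\pi=\rho$, so P3 also bounds stationary probabilities.

**Remark 1 (Best-Reply Paths).** Suppose that the other agents use only allowed actions. By P1, a policy that is optimal among those using only allowed actions is optimal overall, and no policy that is optimal from every state uses a forbidden action. So the deterministic profiles in $\Pi_0$ are closed under deterministic best replies. By P5, none of them is an equilibrium. Hence $G(m,\gamma)$ is not even weakly acyclic in the sense of [3].

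## 4 Non-Convergence of Independent Learning

All three dynamics move each coordinate of $\sigma$ in the direction of its incentive, at comparable speeds. We isolate this property first.

**Definition 3 (Responsive Path).** A pair $(\sigma,w)\in\mathcal K\times\mathbb R^4$ is *$(\Lambda,\zeta)$-responsive* if, for $j=1,\dots,4$,
$$|w_j|\le\Lambda,\qquad F_j(\sigma)\,w_j\ge|F_j(\sigma)|\,\Gamma_j(\sigma)/\Lambda-\zeta.$$
A Lipschitz path $\sigma:[0,\infty)\to\mathcal K$ is $(\Lambda,\zeta)$-responsive if $(\sigma(t),\dot\sigma(t))$ is so for almost every $t$.

**Lemma 4.1 (Trapping and Rotation).** *For all $\Lambda\ge1$ and $\xi\in(0,1/20]$, there are $\theta\in(0,1)$, $W_0\in(1,2)$ and $\zeta>0$ with the following property. Every $(\Lambda,\zeta)$-responsive path with $W(\sigma(0))>W_0$ satisfies $W(\sigma(t))\ge W_0$, and hence $\|\sigma(t)\|>0.7$, for all $t$. It comes within $\xi$ of each of $\pm(1,1,1,1)$ at arbitrarily large times.*

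The proof is in Appendix B.

**Theorem 4.2 (Formal Theorem 1.1).** *Fix a threat, a rectangle and $\epsilon>0$, and let $v^\pm=v\pm(e^1+e^2)$. There are $\epsilon_0>0$ and $m_0$ such that, for every $m\ge m_0$, there are a nonempty open set $\mathcal O$ of fully mixed profiles and constants $\gamma_0<1$, $\eta_0>0$, $\tau_0>0$ with the following property.*

*Say that a trajectory $\pi^{(t)}$* oscillates *if:*

1. *$\operatorname{gap}_s(\pi^{(t)})\ge\epsilon_0$ for all $s$ and all large $t$;*
2. *for each sign, $\max_s\|V_s(\pi^{(t)})-v^\pm\|\le\epsilon$ at arbitrarily large times.*

*Then, for all $\gamma\in[\gamma_0,1)$, $\eta\in(0,\eta_0]$, $\tau\in(0,\tau_0]$ and $\rho\in\Delta(S)$:*

- **(a)** *Every trajectory of (PGA) that starts in $\mathcal O$ oscillates.*
- **(b)** *Every solution of (SBR) that starts in $\mathcal O$ oscillates and stays bounded away from the set of rest points.*
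- **(c)** *From any initial state, beliefs and weights, with positive probability the beliefs of (SFP) oscillate and eventually stay bounded away from the set of rest points.*

*Proof.* Put $\Lambda=100\max(e_1/e_2,e_2/e_1)$. Choose $\xi\le1/20$ with $2\xi(\|e^1\|+\|e^2\|)\le\epsilon/2$, and take $\theta,W_0,\zeta$ from Lemma 4.1. In this proof, constants in $O(\cdot)$ depend only on $\Lambda$.

Choose $\delta<\min(1,\epsilon/2,\Gamma_*/12)$, sufficiently small relative to $\zeta$, and apply Proposition 3.3. We may shrink $\beta$ so that $\beta\le\delta$. Let $\mathcal O$ consist of the fully mixed profiles with all forbidden masses below $\beta/2$ and $W(\sigma)>(W_0+2)/2$.

By P4 and P5, a trajectory oscillates if it eventually stays in the compact set
$$\mathcal X=\{\pi\in\Pi_\beta:\|\sigma(\pi)\|\ge1/2\}$$
and $\sigma$ comes within $2\xi$ of each of $\pm(1,1,1,1)$ at arbitrarily large times.

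**Policy gradient case.** Fix $i$ and $s$, omit them from the notation, and put $\alpha=\eta d^\pi_\rho(s)$. For some threshold $\nu$, the projection has the form
$$\pi'(a)=\max\{\pi(a)+\alpha Q(a)-\nu,\ 0\}.$$
If $\nu\ge\alpha Q(a)$ for all forbidden $a$, no forbidden probability increases. Otherwise, by P1, no allowed probability decreases. So $\Pi_\beta$ is invariant.

Now consider coordinate $j$ at its state, and suppose $D_j\ge0$. Then $+$ is a best action. Since the new probabilities sum to one, $\Delta_+:=\alpha Q(+)-\nu\ge0$. The probability of $+$ changes by $\Delta_+$, and that of $-$ changes by $\max\{\Delta_+-2\alpha D_j,-\pi(-)\}$. Therefore
$$\Delta\sigma_j=\min\{2\alpha D_j,\ \Delta_++\pi(-)\}.$$
For small $\eta_0$ we have $2\alpha D_j\le1$, so
$$\Delta\sigma_j\ge2\alpha D_j\,\pi(-)\ge\alpha D_j(1-\sigma_j-\beta).$$
The case $D_j\le0$ is symmetric. In both cases,
$$|\Delta\sigma_j|\le2\alpha|D_j|,\qquad D_j\,\Delta\sigma_j\ge\alpha\big(D_j^2-\sigma_jD_j|D_j|-\beta D_j^2\big).\tag{2}$$

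Interpolate the iterates linearly, giving each step duration $\Delta t=\eta pM\min(e_1,e_2)$. By P3, $\alpha Me_i/\Delta t\in[1,3\Lambda/100]$. Also $|F_j|\Gamma_j=F_j^2-\sigma_jF_j|F_j|$. Hence P2 and (2) give
$$|\dot\sigma_j|\le\Lambda,\qquad F_j\dot\sigma_j\ge|F_j|\Gamma_j-O(\delta+\Delta t).$$
For small $\delta$ and $\eta_0$ the path is $(\Lambda,\zeta)$-responsive and each step moves it by at most $\xi$. Lemma 4.1 proves (a).

**Smoothed best response case.** Let $\bar C=\max_i(\max C_i-\min C_i)$. By the definition of $B$,
$$\langle B^i_s,\tilde Q^i_s\rangle\ge\max_a\tilde Q^i_s(a)-\tau\bar C.\tag{3}$$
Let $\pi\in\Pi_\beta$ and $b=\sigma(B(\pi))$. By P1 and (3), the forbidden mass of $B^i_s$ is at most $\tau\bar C/\mu$. Forbidden actions are worse than the average of $+$ and $-$, so (3) also gives $D_jb_j\ge|D_j|-\tau\bar C$, with $D_j$ computed from $\tilde Q$. Using P2 and shrinking $\tau_0$, we obtain:

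- **S1.** Every $B^i_s(\pi)$ has forbidden mass at most $\min\{\beta/2,\ 1/(2nT)\}$.
- **S2.** $F_j(\sigma)(b_j-\sigma_j)\ge\Gamma_j(\sigma)-3\delta$ for all $j$.

By S1, $\Pi_\beta$ is invariant under (SBR), and P3 applies to $B(\pi)$. After a constant rescaling of time, $\dot\sigma_j=\lambda(b_j-\sigma_j)$ with $\lambda\in[1,3]$. Since $|F_j|\le2$, S2 shows that the path is $(\Lambda,9\delta)$-responsive. Lemma 4.1 then shows that the solution oscillates and stays in $\mathcal X$.

At a rest point in $\mathcal X$ we would have $b=\sigma$, so S2 would give $\Gamma\le12\delta<\Gamma_*$. This is impossible. The rest points form a closed set disjoint from the compact set $\mathcal X$, which proves (b).

**Fictitious play case.** We use an interpolation argument from stochastic approximation [6].

*Step 1: reaching $\mathcal O$.* Fix $\pi^\circ\in\mathcal O$ and a large number $N_*$. If play follows $\pi^\circ$, the states form an irreducible chain, and the empirical action frequencies at each state converge to $\pi^\circ$. By P3, there is therefore a finite history after which:

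- the beliefs lie in $\mathcal O$ and all weights are at least $N_*$;
- the state is $s^1$ and $N(s^2)/(N(s^1)+1)\in[1/4,4]$.

Smoothed responses have full support, so (SFP) follows this history with positive probability. It suffices to show that, from such a start, the conclusion holds with probability tending to one as $N_*\to\infty$.

Modify the process as follows. Whenever the beliefs lie outside $\Pi_\beta$, the agents play allowed actions, with $b_j=\operatorname{sgn}F_j(\sigma)$ and ties broken arbitrarily. Then S1 and S2 hold at all times. The modification has no effect on the event that the beliefs never leave $\Pi_\beta$.

*Step 2: staying in $\Pi_\beta$.* Let $\varphi$ be the forbidden mass of a belief $\pi_i(s)$. At each visit to $s$ it changes by $(I-\varphi)/N(s)$, where the indicator $I$ has conditional mean at most $\beta/2$. The martingale part of these changes has total variance at most $1/N_*$. By Doob's inequality it stays within $\beta/8$ with probability tending to one. The drift is nonpositive whenever $\varphi\ge\beta/2$. On this event,
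$$\varphi\le\beta/2+1/N_*+\beta/4<\beta$$
at all times. Take a union bound over $i$ and $s$.

*Step 3: comparing the two weights.* Split time into rounds $l=0,1,\dots$, each beginning at a visit to $s^1$. By S1, any $T$ consecutive periods contain only allowed actions with conditional probability at least $1/2$. By P6, rounds are finite almost surely. Moreover, conditionally on the past, the number $X_l$ of visits to $s^2$ in round $l$ satisfies $\Pr(X_l\ge1)\ge1/2$ and $\Pr(X_l>u)\le2^{-u}$ for integers $u\ge0$. Writing $\mathbb E_l$ for this conditional expectation,
$$\mathbb E_lX_l\in[1/2,2],\qquad \mathbb E_lX_l^2\le6.$$

Let $N_l=N_0+l$ be the weight of $s^1$ after its update in round $l$. Let $N'_l$ be the weight of $s^2$ at the start of that round. By the Hájek–Rényi inequality for martingales, with probability $1-O(1/N_*)$,
$$\Big|\sum_{l'<l}(X_{l'}-\mathbb E_{l'}X_{l'})\Big|\le N_l/8\quad\text{for all }l.$$
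On this event,
$$N'_l/N_l\in[1/8,8]\quad\text{for all }l.\tag{4}$$

*Step 4: the mean motion.* Let $\sigma^l$ be the value of $\sigma$ at the start of round $l$, and put $w^l=N_l\,\mathbb E_l[\sigma^{l+1}-\sigma^l]$. For a coordinate at $s^1$, $w^l_j=b_j-\sigma_j$. For a coordinate at $s^2$,
$$w^l_j=\mathbb E_l\sum_{u=1}^{X_l}\frac{N_l}{N'_l+u}\,\big(b^{l,u}_j-\sigma^{l,u}_j\big),$$
where the superscript $l,u$ refers to the $u$-th visit in the round. We have $\|\sigma^{l,u}-\sigma^l\|\le2u/N_*$. When the ratio in (4) is in range, the expected sum of the coefficients lies in $[1/18,16]$. So S2 gives
$$|w^l_j|\le32,\qquad F_j(\sigma^l)\,w^l_j\ge\Gamma_j(\sigma^l)/18-O(\delta+1/N_*).$$

Stop the martingale $\sigma^l-\sigma^0-\sum_{l'<l}w^{l'}/N_{l'}$ when that ratio first leaves its range. Its increments have second moment $O(N_l^{-2})$. Hence it stays within $N_*^{-1/4}$ with probability tending to one.

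Work on the intersection of the events above. Take the polygonal path from $\sigma^0$ that has velocity $w^l$ for time $1/N_l$, and divide it by $1+N_*^{-1/4}$. It lies in $\mathcal K$, is defined for all time, and stays within $O(N_*^{-1/4})$ of the corresponding $\sigma^l$. For small $\delta$ and large $N_*$, it is $(\Lambda,\zeta)$-responsive and starts with $W>W_0$. So Lemma 4.1 applies.

Finally, the motion within round $l$ is $O((1+X_l)/N_l)$, which tends to zero almost surely by the Borel–Cantelli lemma. Thus the beliefs eventually stay in $\mathcal X$ and oscillate. This proves (c). ∎

Theorem 4.2 yields a converse, for repeated games, to the convergence theorem of [14].

**Theorem 4.3 (Formal Theorem 1.2, part a).** *For a game $G$ with a threat, the following are equivalent.*

1. *The rewards are equivalent.*
2. *$G(m,\gamma)$ is a weighted MPG for all $m$ and $\gamma$.*
3. *For all $m$, $\gamma$, all $\rho$ of full support and all sufficiently small $\eta$, $\operatorname{Gap}\to0$ along every trajectory of (PGA).*
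4. *For all $m$ and $\gamma$ there is a constant $c_0$ such that, for every $\tau>0$, every solution of (SBR) with $\lambda\equiv1$ has $\liminf_t\operatorname{Gap}\le c_0\tau$.*

*Proof.* If 1 holds, the value of the common reward is a weighted potential, so 2 holds. If 1 fails, Lemma 3.1 and Theorem 4.2 refute 3 and 4, because $\epsilon_0$ does not depend on $\eta$ or $\tau$.

It remains to derive 3 and 4 from 2. This is the ascent argument of [14]. Changing one agent's policy at a time expresses $\Phi_\rho$ through the $V^i_\rho$, so $\Phi_\rho$ is smooth. By the projection inequality, a step $\Delta\pi$ of (PGA) increases $\Phi_\rho$ by at least $(\min_i\alpha_i/\eta-c_1)\|\Delta\pi\|_2^2$, for a constant $c_1$. For small $\eta$ the steps therefore tend to zero, and every limit point is a fixed point. Since $d^\pi_\rho(s)\ge(1-\gamma)\rho(s)>0$, at a fixed point each $\pi_i(s)$ is supported on maximizers of $Q^i_s$. Now (1) gives 3.

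For 4, take $\rho$ uniform. We have $\|\tilde Q-Q\|=O(\tau)$ for fixed $\gamma$. So (1) and (3) give
$$\frac{d}{dt}\Phi_\rho=\sum_{i,s}\alpha_i\,d^\pi_\rho(s)\,\langle B^i_s-\pi_i(s),Q^i_s\rangle\ge c_2\operatorname{Gap}(\pi)-c_3\tau,$$
with $c_2,c_3>0$ independent of $\tau$. Since $\Phi_\rho$ is bounded, 4 follows. ∎

## 5 Examples: The Prisoner's Dilemma and Short Recall

**Prisoner's Dilemma.** Normalize a symmetric prisoner's dilemma so that mutual cooperation pays $1$ and mutual defection pays $0$. A lone defector gets $g>1$ and a lone cooperator gets $-l<0$. Like every symmetric $2\times2$ game, it has an exact potential.

**Corollary 5.1.** *In every such game and for every $\epsilon>0$, the conclusions of Theorem 4.2 hold with $v^+=(1,1)$ and $v^-=(0,0)$.*

*Proof.* Let $z$ be mutual defection. The point $(0,1)$ is the average of $(-l,g)$, $(1,1)$ and $(0,0)$ with weights proportional to $1$, $l$ and $g-1$. By symmetry $(1,0)$ is also feasible, so $\mathcal F_z$ contains the open unit square. For $\epsilon<1$, apply Theorem 4.2 with accuracy $\epsilon/2$ to $v=(\frac12,\frac12)$, $e^1=(\frac{1-\epsilon}2,0)$ and $e^2=(0,\frac{1-\epsilon}2)$. ∎

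**Short Recall.** If we may choose the stage game, neither long recall nor patience is needed. The ring game can be placed entirely in the dummy terms.

**Proposition 5.2.** *For every $m\ge1$ there is a two-agent exact potential game, with a common action set of size $m+20$, that has the following property. For every $\gamma\in(0,1)$ and all sufficiently small $\tau$, all solutions of (SBR) from some nonempty open set stay bounded away from the set of rest points.*

*Proof.* Take $\theta$ from Lemma 4.1 with $\Lambda=2$ and $\xi=1/20$. Put $u_1(\sigma)=\sigma_1F_1+\sigma_3F_3$ and $u_2(\sigma)=\sigma_2F_2+\sigma_4F_4$.

The actions are four *moves* in $\{\pm1\}^2$, sixteen *receipts* in $\{\pm1\}^4$, and $m$ *ticks* $1,\dots,m$. With $Z=32(m+1)+1$, let
$$R_i(a)=Z\cdot\mathbf 1[a_1=a_2\text{, or both are moves}]+u_i(a_{-i})\,\mathbf 1[a_{-i}\text{ is a receipt}].$$
The first term is common and the second does not depend on $a_i$. So this is an exact potential game.

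The allowed actions depend only on the last profile:

- after both play tick $m$, all moves are allowed;
- after moves $x$ and $y$, both must play the receipt $(x_1,y_1,x_2,y_2)$;
- after both play tick $k<m$, both must play tick $k+1$;
- after any other profile, both must play tick $1$.

Let $s^*$ be the state formed by the common ticks $1,\dots,m$. Allowed play reaches $s^*$ from anywhere within $2m+2$ periods, and earns rewards in $[Z-4,Z+4]$. By the renewal identity (7) in Appendix A, for $\pi\in\Pi_0$,
$$|V^i_s-V^i_{s^*}|/(1-\gamma)\le16(m+1).$$
A forbidden action loses $Z$ at once and gains at most $32(m+1)$ later. So allowed actions are better by at least $1$.

Let $\sigma(\pi)=(x_1,y_1,x_2,y_2)$ list the mean moves at $s^*$, counting other actions as zero. From $s^*$, allowed play consists of the moves, the receipt and $m$ ticks, and then returns to $s^*$. Hence, on $\Pi_0$, a move $x'$ of agent 1 has
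$$Q^1_{s^*}(x')=\text{const}+\gamma\big(x_1'F_1(\sigma)+x_2'F_3(\sigma)\big),$$
and similarly for agent 2 with $F_2,F_4$.

By continuity, these facts hold for $\tilde Q$ on $\Pi_\beta$ with arbitrarily small error when $\beta$ and $\tau$ are small. By (3), $B$ then has forbidden mass at most $\beta/2$ for small $\tau$. Also, for any prescribed $\delta$,
$$b_1F_1+b_3F_3\ge|F_1|+|F_3|-3\delta,$$
and likewise for coordinates 2 and 4. Since $b_jF_j\le|F_j|$ for each $j$, S2 follows.

All four coordinates move at the same rate $\lambda_{s^*}$, which is bounded away from zero. A time change makes this rate $1$, and the path is then $(2,3\delta)$-responsive. The proof of Theorem 4.2(b) now confines the solution to a compact set with no rest point. ∎

## 6 Further Discussion and Conclusions

A potential for the stage game does not guarantee convergence once agents condition on past play. Among games with a threat, the weighted MPG property is necessary as well as sufficient for policy gradient to converge globally at all recalls and discount factors. The failure affects payoffs: the two oscillating states are visited in every round of allowed play. In particular, collusion that has been learned need not persist.

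**Open questions.**

**Minimal Recall.** The threshold $m_0$ in our proof is large. We do not determine whether the prisoner's dilemma itself admits oscillation with $m=1$.

**Games without a Threat.** The dichotomy does not cover these games. For three or more agents, agent-specific punishments as in [5] may allow a weaker hypothesis.

**Likelihood of Oscillation.** We obtain open sets and positive probabilities, with no useful lower bound on their size. It remains to determine how often oscillation arises from random initial policies, and whether it also occurs under $Q$-learning.

## A Omitted Materials: Section 3

*Proof of Proposition 3.3.* Choose $\mu>0$ so that every point $v+ye^1+xe^2$ with $(x,y)\in[-1,1]^2$ has $i$-th coordinate at least $\underline R_i+3\mu$, for all $i$. We choose a small $\kappa>0$, then integers $K$ and $J$, and finally $m_0$. Constants in $O(\cdot)$ depend only on $G$ and the rectangle.

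**Step 1: durations and rewards.** Define
$$\ell_1(x,y)=1+2\kappa(x-\theta y),\qquad \ell_2(x,y)=1-2\kappa(x-\theta y),$$
$$f_1(x,y)=\big(y+\kappa(1+\theta)xy\big)e^1+\big(x+\kappa(1-\theta)xy\big)e^2,$$
$$f_2(x,y)=\big(y-\kappa(1-\theta)xy\big)e^1+\big(x+\kappa(1+\theta)xy\big)e^2.$$
The outcome $(x,y)\in\{\pm1\}^2$ at $s^k$ will start a stretch of play with relative duration about $\ell_k$ and average reward about $v+f_k/\ell_k$. This reward is feasible for small $\kappa$.

Evaluate $\ell_k$ and $f_k$ at $(x_k,y_k)$, and put
$$\bar g(\sigma)=v+\frac{f_1+f_2}{\ell_1+\ell_2}=v+\frac{y_1+y_2}2e^1+\frac{x_1+x_2}2e^2+O(\kappa).\tag{5}$$
If coordinate $j$ belongs to agent $i$ and state $s^k$, then
$$(\ell_1+\ell_2)\,\partial_j\bar g_i=\partial_jf_{k,i}-(\bar g_i-v_i)\,\partial_j\ell_k=\kappa e_i\big(F_j(\sigma)+O(\kappa)\big).\tag{6}$$
Indeed, for $j=1,2,3,4$ the leading coefficients of $\kappa e_i$ are
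$$\begin{aligned}
(1+\theta)y_1-(y_1+y_2)&=\theta y_1-y_2=F_1,\\
(1-\theta)x_1+\theta(x_1+x_2)&=x_1+\theta x_2=F_2,\\
-(1-\theta)y_2+(y_1+y_2)&=y_1+\theta y_2=F_3,\\
(1+\theta)x_2-\theta(x_1+x_2)&=x_2-\theta x_1=F_4.
\end{aligned}$$

**Step 2: the graph of the script.** Fix an integer $K\ge\kappa^{-2}$. Build a directed graph with two choice vertices $o^1,o^2$ from the following paths. They share only the specified endpoints, and each edge is labeled by a feasible payoff.

- For each $k$, a *tail* of three edges labeled $v$ ends at $o^k$.
- For each $k$ and $(x,y)\in\{\pm1\}^2$, a *branch* of $\lfloor K\ell_k(x,y)\rfloor$ edges labeled $v+f_k(x,y)/\ell_k(x,y)$ runs from $o^k$ to the start of the other choice vertex's tail.
- Let $q_0$ be the number of edges so far, and fix an integer $J\ge(2q_0+3)/\mu$. A *penalty path* of $J$ edges labeled $R(z)$ runs from a new vertex $o^0$ to the start of the tail of $o^1$.

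Number the vertices $0,\dots,q-1$, and put $q'=q+5+|A|$. Neither $q$ nor $q'$ depends on $m$.

**Step 3: writing edges as words.** Let $L=\lfloor m/2\rfloor$, with $m_0$ large enough that $q'/L\le\kappa^2$. Fix a profile $c$ with $c_i\ne z_i$ for all $i$. Assign to each edge a word of length $L$ over $A$, of the form
$$b\;c\;\omega\;z^r\;c.$$
Here $\omega$ contains no $z$, and $r\ge2$ is congruent modulo $q$ to the endpoint of the edge.

The letter $b$ equals $c$, except on the first edge of a branch $(x,y)$. There we replace $c_1$ by $z_1$ if $x=-1$, and $c_2$ by $z_2$ if $y=-1$. Thus $+$ means $c_i$ and $-$ means $z_i$.

To choose $\omega$ and $r$, write the label as a convex combination $\sum_a\nu_aR(a)$, with $\nu_z=1$ on the penalty path. Put $n_a=\lfloor(L-q-5)\nu_a\rfloor$. Place $n_a$ copies of each $a\ne z$ in $\omega$. Choose $r\in[n_z+2,n_z+q+1]$ with the required residue. The length so far is at most $L-1$, and we pad $\omega$ with copies of $c$ to reach $L$.

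At most $q'$ letters are not counted by the $n_a$. So the total reward of a word is within $q'$ of $L$ times its label. A penalty word has at most $q'$ letters other than $z$.

**Step 4: reading the script from the state.** A *marker* is a subword of one of two kinds:

- $a\,z^r\,c$ with $a\ne z$ and $2\le r<L$, which names the vertex $r\bmod q$;
- $z^L\,c$, which names $o^0$.

Markers have length at most $L+1$. Let $\operatorname{run}(s)$ be the number of trailing $z$'s in $s$. Appending a letter to $s$ completes a marker exactly when that letter is $c$ and $\operatorname{run}(s)\ge2$.

A state is *on script*, with mode $(u,h)$, if its last marker names $u$ and is followed by a proper, possibly empty, prefix $h$ of the word of an edge leaving $u$. Every other state is *off script*, with mode $\min\{\operatorname{run}(s),L\}$.

In mode $(u,h)$, a profile $a$ is allowed if $ha$ is a prefix of the word of an edge leaving $u$. There is one such profile, except in modes $(o^1,\emptyset)$ and $(o^2,\emptyset)$, where the four allowed profiles form a product set. In mode $r<L$ only $z$ is allowed. In mode $L$ only $c$ is allowed. The transitions are as follows.

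- **T1.** *An allowed profile $a$ takes $(u,h)$ to $(u,ha)$, or to $(u',\emptyset)$ if it completes the word of an edge ending at $u'$.* The letter before $h$ is $c$, so only the last letter of a word completes a marker. Until then the old marker remains visible, since $(L+1)+(L-1)\le m$.
- **T2.** *The allowed profile takes mode $r<L$ to $r+1$, and mode $L$ to $(o^0,\emptyset)$.* An off-script state stays off script until a new marker is completed. Indeed, its last marker either remains followed by a word that is not a proper prefix, or disappears and leaves no marker.
- **T3.** *If exactly one agent plays a forbidden action, the next state is off script with mode at most $2$. The mode is $0$ if the current state is off script.* Suppose first that $s$ is off script or $\operatorname{run}(s)\ge2$. Then the allowed profile is $z$ or $c$. These differ in all $n\ge2$ coordinates, so the profile played is neither of them. In the remaining case $\operatorname{run}(s)\le1$. In both cases no marker is completed, and the claim follows.

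Since $m\le3L$, playing the whole tail of $o^k$ always produces the same state. Call it $s^k$. By T1 and T2, allowed play joins the script and then follows the graph. This proves P6.

**Step 5: reduction to $\gamma=1$.** Let $t_*$ be the first time $t\ge1$ at which the state is $s^1$. Let $r_t$ be agent $i$'s reward, with or without the smoothing cost, and let $V$ be the corresponding value. The Markov property gives
$$g:=V_{s^1}=\frac{\mathbb E_{s^1}\sum_{t<t_*}\gamma^tr_t}{\mathbb E_{s^1}\sum_{t<t_*}\gamma^t},\qquad H_s:=\frac{V_s-V_{s^1}}{1-\gamma}=\mathbb E_s\sum_{t<t_*}\gamma^t(r_t-g).\tag{7}$$
By P6, $t_*$ has uniformly geometric tails for $\pi$ near $\Pi_0$. So the right-hand sides are jointly continuous in $(\pi,\gamma,\tau)$, up to and including $\gamma=1$ and $\tau=0$.

Up to a constant independent of $a_i$, the corresponding $Q$-value equals $\mathbb E[R_i(a)+\gamma H_{s\cdot a}]$. Also $V_s=g+(1-\gamma)H_s$, and $d^\pi_s(s^k)$ is the value of the reward $\mathbf 1[s_t=s^k]$. Hence the quantities in P1–P4 extend continuously. So does the gain from each of the finitely many deviations used below for P5.

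By compactness, it suffices to prove P1–P5 with strict inequalities for $\pi\in\Pi_0$, $\gamma=1$ and $\tau=0$. From now on, $g=(g_i)_i$ is the vector of average rewards.

**Step 6: proof of P2–P5.** After the outcome $(x,y)$ at $s^k$, play reaches the other special state in $KL(\ell_k+O(\kappa^2))$ periods. The sum of $R-v$ over these periods is $KL(f_k+O(\kappa^2))$. The functions $\ell_k$ and $f_k$ are affine in each argument, and the agents randomize independently. So their expectations are their values at $(x_k,y_k)$.

By (7), $g=\bar g(\sigma)+O(\kappa^2)$. For small $\kappa$, (5) gives P4 and $g_i\ge\underline R_i+2\mu$. Each $s^k$ has frequency $1/\big(KL(2+O(\kappa))\big)$, which gives P3 with $p=1/(3KL)$.

All allowed outcomes at $s^k$ lead to the same next special state. Therefore, by (6),
$$D_j=KL\big(\partial_jf_{k,i}-(g_i-v_i)\partial_j\ell_k+O(\kappa^2)\big)=KL\kappa e_i\big(F_j+O(\kappa)\big).$$
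This gives P2 with $M=KL\kappa$.

Now let $\|\sigma\|\ge1/2$. For some $i\in\{1,2\}$ we have $\Gamma_i+\Gamma_{i+2}\ge\Gamma_*/2$. Let this agent switch to a deterministic allowed policy that sets each of their two coordinates to the sign of its incentive. These two incentives depend only on the opponent's coordinates. Integrating (6), the agent gains
$$\tfrac12\kappa e_i\big(\Gamma_i+\Gamma_{i+2}\big)+O(\kappa^2).$$
For small $\kappa$ this exceeds $\epsilon_0:=\kappa\Gamma_*\min(e_1,e_2)/8$, which does not depend on $m$. This gives P5.

**Step 7: proof of P1.** Fix an agent $i$, and note that $|R_i-g_i|\le1$. From an on-script state outside the penalty path, $s^1$ is reached within $2q_0L$ periods. So $H\ge-2q_0L$ at these states.

Off script and on the penalty path, the mode determines all play until $s^1$, so $H$ depends only on the mode. Let $H_*$ be its value in mode $(o^0,\emptyset)$. For large $L$, the sum of $R_i-g_i$ over a penalty word is at most $q'-2\mu(L-q')\le-\mu L$. Over any prefix of such a word it is at most $q'$. Consequently
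$$H_*\le3L-J\mu L\le-2q_0L,$$
and $H\ge H_*-q'$ along the penalty path. Thus $H\ge H_*-q'$ at *every* on-script state.

In off-script mode $r$,
$$H(r)=(L-r)\big(R_i(z)-g_i\big)+\big(R_i(c)-g_i\big)+H_*.$$
This is increasing in $r$, and $H(2)\le H_*+1-2\mu(L-2)$.

We now compare actions by $\mathbb E[R_i(a)+H_{s\cdot a}]$.

- *On script or in mode $L$.* An allowed action leads to an on-script state and yields at least $H_*-q'$. By T3, a forbidden action yields at most $H_*+2-2\mu(L-2)$. The difference is at least $2\mu$ for large $L$.
- *In mode $r<L$.* The allowed action yields $g_i+H(r)\ge g_i+H(0)$. By T3, a forbidden action yields at most $\underline R_i+H(0)$. The difference is again at least $2\mu$.

This proves P1 with room to spare and completes the proof. ∎

## B Omitted Materials: Section 4

*Proof of Lemma 4.1.* For $j\in\mathbb Z$, let
$$U_j=\{\sigma\in\mathcal K:\sigma_{j-3},\sigma_{j-2},\sigma_{j-1}>1-\xi\}.$$
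These sets are relatively open, and $U_{j+8}=U_j$. The entry $\sigma_{j+1}=-\sigma_{j-3}$ is negative on $U_j$ and positive on $U_{j+2}$, $U_{j+3}$ and $U_{j+4}$. So two distinct sets meet only if their indices are adjacent modulo $8$. The set $U_4\cap U_5$ is the $\xi$-neighborhood of $(1,1,1,1)$.

By Lemma 3.2 and compactness, there is $W_0\in(1,2)$, independent of $\theta$, with $\{W\ge W_0\}\subset\bigcup_jU_j$.

**Step 1: the potential traps the path.** First take $\theta=1$ and $\zeta=0$, so that $F=\nabla W$. On the level set $W=W_0$, Lemma 3.2 and the AM–GM inequality give
$$\Gamma=2\|x\|+2\|y\|-2W_0\ge2\sqrt{2W_0}-2W_0>0.$$
Hence every responsive pair on that level set satisfies
$$\langle\nabla W,w\rangle\ge\frac1\Lambda\sum_j|F_j|\Gamma_j>0.$$
By compactness, $\langle\nabla W,w\rangle>0$ still holds for all responsive pairs when $\theta$ is near $1$, $\zeta$ is near $0$ and $W(\sigma)$ is near $W_0$. For such parameters a responsive path cannot cross the level $W_0$ downward. The bound $\|\sigma\|>0.7$ follows from $W\le2\|\sigma\|^2$.

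**Step 2: local potentials.** Fix $\theta<1$ close enough to $1$ for Step 1, with $1-\theta\le1/(512\Lambda^2)$. Let $\chi$ be a smooth nondecreasing function that equals $0$ below $-1/2$ and $1$ above $1/2$, with $\chi'\le2$. Define
$$\Psi_j=\sum_{l=j-2}^{j+1}\theta^l(\sigma_l\sigma_{l+1}-1),\qquad \widehat\Psi_j=\big(1-\chi(\sigma_j)\big)\Psi_{j-1}+\chi(\sigma_j)\Psi_j.$$
On $U_j\cap U_{j+1}$ we have $\sigma_j>1/2$ and $\sigma_{j+1}<-1/2$. Therefore
$$\widehat\Psi_j=\Psi_j=\widehat\Psi_{j+1}\quad\text{on }U_j\cap U_{j+1}.\tag{8}$$

We claim that $\langle\nabla\widehat\Psi_j,w\rangle>0$ for every $(\Lambda,0)$-responsive pair with $\sigma\in\overline{U_j}$. Shifting indices only multiplies these functions by powers of $\theta$, so it suffices to treat $j=4$.

Put $u=\theta+(\theta^5-\theta)\chi(\sigma_4)$, so that $|u'|\le8(1-\theta)$. Then
$$\widehat\Psi_4=u(\sigma_1\sigma_2-1)+\theta^2(\sigma_2\sigma_3-1)+\theta^3(\sigma_3\sigma_4-1)-\theta^4(\sigma_4\sigma_1+1),$$
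$$\langle\nabla\widehat\Psi_4,w\rangle=(u\sigma_2-\theta^4\sigma_4)w_1+(u\sigma_1+\theta^2\sigma_3)w_2+\theta^2F_3w_3+\theta^3F_4w_4+u'(\sigma_1\sigma_2-1)w_4.$$

In each of the first four terms, the coefficient of $w_j$ is $F_j$ times a factor of at least $1/2$. This is clear for $j=3,4$. For the other two:

- The coefficient of $w_2$ is within $6(1-\theta)$ of $F_2$, and $F_2\ge1$.
- If $\sigma_4\ge1/2$, the coefficient of $w_1$ equals $\theta^4F_1$.
- If $\sigma_4\le1/2$, it is within $8(1-\theta)$ of $F_1$, and $F_1=\theta\sigma_2-\sigma_4\ge1/4$.

Write $\Sigma=\sum_{j=1}^4|F_j|\Gamma_j$. The first four terms therefore sum to at least $\Sigma/(2\Lambda)$.

The last term vanishes unless $\sigma_4\le1/2$. In that case $|F_j|\Gamma_j\ge(1-\sigma_j)/16$ for $j=1,2$. Since $0\le1-\sigma_1\sigma_2\le(1-\sigma_1)+(1-\sigma_2)$, the last term has absolute value at most
$$128\Lambda(1-\theta)\Sigma\le\Sigma/(4\Lambda).$$
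Finally, $\Sigma>0$ on $\overline{U_4}$ by Lemma 3.2. This proves the claim.

**Step 3: rotation.** By compactness, we can shrink $\zeta>0$ so that $\langle\nabla\widehat\Psi_j,w\rangle$ is bounded below by a positive constant, for $j=5,\dots,12$ and all $(\Lambda,\zeta)$-responsive pairs with $\sigma\in\overline{U_j}$.

Suppose that the path avoids $U_4\cap U_5=U_{12}\cap U_5$ from some time on. By (8), the functions $\widehat\Psi_5,\dots,\widehat\Psi_{12}$ define a single bounded function on $\big(\bigcup_jU_j\big)\setminus(U_{12}\cap U_5)$. By Step 1, the path stays in this set. Along the path, the function is locally Lipschitz and its derivative is almost everywhere bounded below by a positive constant. This contradicts boundedness.

So the path comes within $\xi$ of $(1,1,1,1)$ at arbitrarily large times. The path $-\sigma(t)$ is also responsive and has the same values of $W$. Applying the conclusion to it gives the claim for $-(1,1,1,1)$. ∎
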